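# A SHARP FOURTH-ROOT ERROR BOUND FOR THE GAP FUNCTION OF GENERIC DEFINABLE GENERALIZED BILEVEL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far a point with small gap can be from the feasible set of a bilevel problem whose lower level is a variational inequality on a moving, possibly nonconvex set. Suppose that the lower-level data are locally Lipschitz, the lower-level sets are locally bounded, and the constraint data are definable (for instance, semialgebraic). We consider a family of perturbations with $2m+2$ parameters, where $m$ is the lower-level dimension. For almost every perturbation with nonempty feasible set, the distance is bounded on compact sets by a multiple of the fourth root of the gap. No constraint qualification or monotonicity is required, and the exponent is independent of dimensions and degrees. It improves to $1/3$ near points where the operator is nonzero or the maximum of the constraint functions is $C^4$, and to $1/2$ where both properties hold. All four cases are sharp, in polynomial examples that persist under small $C^4$ perturbations. For these generic problems, the fourth root of the gap is a locally exact penalty for every locally Lipschitz objective.

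**Keywords.** Bilevel optimization; Error bound; Gap function; Partial calmness; Variational inequality.

## 1. INTRODUCTION

Let $X\subset\mathbb R^n$, $f:\mathbb R^{n+m}\to\mathbb R$ and $F:\mathbb R^{n+m}\to\mathbb R^m$. We are concerned with the generalized bilevel problem

$$\min_{x,y} f(x,y)\quad\text{subject to}\quad x\in X,\ y\in S(x), \tag{1.1}$$

in which $S(x)$ consists of the points $y\in Y(x)$ with $\langle F(x,y),y-z\rangle\le0$ for all $z\in Y(x)$. Here

$$Y(x)=\{z\in\mathbb R^m:\Psi(x,z)\le0\},\qquad \Psi=\max_{1\le j\le q}G_j .$$

Write $u=(x,y)$ and $\Omega=\{u:x\in X,\ y\in Y(x)\}$. The gap function

$$\varphi(u)=\sup_{z\in Y(x)}\langle F(u),y-z\rangle$$

is nonnegative on $\Omega$, and its zeros in $\Omega$ form the feasible set $\Theta$ of (1.1).

El Idrissi, Kalmoun and Lafhim [1] studied (1.1) with locally Lipschitz data and without convexity of $Y(x)$. Their KKT conditions assume partial calmness, that is, local exactness of the penalty $f+\mu\varphi$. Their approximate KKT (AKKT) sequences are obtained by driving $\varphi$ to zero, and the corresponding multipliers may diverge [1, Remark 6.1]. Both matters depend on what a small gap says about the distance to $\Theta$. We therefore look for the best exponent $\theta$ for which a typical problem satisfies

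$$\operatorname{dist}(u,\Theta)\le C\,\varphi(u)^\theta\qquad\text{for } u\in\Omega \text{ near } \bar u\in\Theta. \tag{1.2}$$

Inequality (1.2) holds if and only if $f+\mu\varphi^\theta$ is locally exact at $\bar u$ for every locally Lipschitz $f$ having a local minimum on $\Theta$ there. For the "if" part, take $f=-\operatorname{dist}(\cdot,\Theta)$.

Known exponents come from two sources. The first is convex structure. Marcotte and Zhu [2] obtained exactness with $\theta=1$ on polytopes under a stability condition. Ye, Zhu and Zhu [3] obtained $\theta=1/2$ for strongly monotone operators; see also the recent work of Kalmoun [4]. The second source is the Łojasiewicz inequality. It yields an unspecified exponent for subanalytic programs [5]. For parametric polynomial systems it yields explicit exponents, which tend to zero as the dimension or degree grows [6].

Among genericity results, Ke, Yao, Ye and Zhang [7] proved generic partial calmness of a combined reformulation when the upper-level variable is one-dimensional. Results for single-level semialgebraic programs [8, 9] describe the lower level for almost every parameter. They do not give (1.2), which must also hold at the exceptional values of $x$ that the leader may choose. We know of no earlier dimension-free exponent in (1.2) for nonconvex lower-level sets.

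**Our contributions.** Assume that $X,F,G$ are definable, that $F,G$ are locally Lipschitz, and that $Y$ is locally bounded. Add a constant vector to $F$ and a common function $a+\langle b,z\rangle+c\|z\|^2$, $c>0$, to all $G_j$. We prove that, for almost every such perturbation, (1.2) holds at *every* feasible point with the exponent below. The table refers to the perturbed data.

| | $F(\bar u)\ne0$ | $F(\bar u)=0$ |
|---|---|---|
| $\Psi$ is $C^4$ near $\bar u$ | $1/2$ | $1/3$ |
| $\Psi$ is only Lipschitz | $1/3$ | $1/4$ |

The second row covers corners formed by smooth constraints. Thus a corner and a zero of the operator each add one to the denominator, and no further degeneracy lowers the exponent. We show that no entry can be increased, even if arbitrary small $C^4$ perturbations are allowed. We also obtain the growth order of the multipliers along the penalty sequences of [1], when the upper-level iterates stay in $X$.

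The proof shows that a point with small gap is close to an exact solution of a nearby problem in the family. It then returns to the given problem through Ioffe's Sard theorem [10]. The first step adapts the quadratic perturbation of Borwein and Preiss [11] and, in the smooth case, the sum-of-squares idea of Fefferman and Phong [12].

**Paper organization.** Section 2 fixes the assumptions and the perturbations. Section 3 estimates the backward error. Section 4 contains the error bounds, and Section 5 proves their sharpness. Section 6 treats exact penalties and AKKT sequences, and Section 7 lists open questions.

## 2. PRELIMINARIES

Norms are Euclidean, $\mathbb B$ is the closed unit ball, and $t_+=\max\{t,0\}$. We set $\sup\emptyset=-\infty$ and $\operatorname{dist}(u,\emptyset)=+\infty$.

*Definable* means definable in a fixed o-minimal expansion of the real field; the reader may substitute *semialgebraic*. We use three standard facts [13]:

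- A set described by a first-order formula in definable data is definable.
- A definable function on $\mathbb R^l$ is continuous outside a null set.
- A definable subset of $\mathbb R^l$ is null if and only if its dimension is less than $l$. Its closure is then null and nowhere dense.

A mapping $M:\mathbb R^N\rightrightarrows\mathbb R^l$ is *metrically regular* at $(\bar u,\bar\omega)\in\operatorname{gph}M$ if, for some $\kappa>0$,

$$\operatorname{dist}(u,M^{-1}(\omega))\le\kappa\operatorname{dist}(\omega,M(u))\quad\text{for all }(u,\omega)\text{ near }(\bar u,\bar\omega).$$

A point $\bar\omega$ is a *critical value* if this property fails at some $(\bar u,\bar\omega)\in\operatorname{gph}M$.

**Theorem 2.1** ([10, Theorem 1]). *If $\operatorname{gph}M$ is closed and definable, the critical values of $M$ form a definable set of dimension less than $l$.*

**Lemma 2.1.** *Let $A\subset\mathbb R^N\times\mathbb R^l$ be definable, with fibers $A_\omega=\{u:(u,\omega)\in A\}$. There is a definable null set $\mathcal E\subset\mathbb R^l$ with the following property. If $\omega\notin\mathcal E$, $A_\omega\ne\emptyset$ and $K\subset\mathbb R^N$ is compact, then for some $C>0$,*

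$$\operatorname{dist}(u,A_\omega)\le C\operatorname{dist}\big((u,\omega),A\big)\qquad\text{for all }u\in K.$$

*Proof.* Let $\Gamma=\operatorname{cl}A$. The set $\mathcal E_1=\{\omega:\Gamma_\omega\ne\operatorname{cl}(A_\omega)\}$ is definable. If $u\in\Gamma_\omega\setminus\operatorname{cl}(A_\omega)$, choose $v\in\mathbb Q^N$ with $\|v-u\|<\min\{1,\operatorname{dist}(v,A_\omega)\}$. Since $(u,\omega)$ is a limit of points of $A$, the definable function $\omega'\mapsto\min\{1,\operatorname{dist}(v,A_{\omega'})\}$ is discontinuous at $\omega$. Hence $\mathcal E_1$ lies in a countable union of null sets. Let $\mathcal E$ be the union of $\mathcal E_1$ and the critical values of the mapping with graph $\Gamma$.

Suppose that the assertion fails for some $\omega\notin\mathcal E$. Then there are $u_k\in K$ with $\operatorname{dist}(u_k,A_\omega)>k\delta_k$, where $\delta_k=\operatorname{dist}((u_k,\omega),\Gamma)$. The left side is bounded, so $\delta_k\to0$. Along a subsequence, $u_k\to\bar u$ with $(\bar u,\omega)\in\Gamma$. Let $(u_k',\omega_k')$ be a point of $\Gamma$ nearest to $(u_k,\omega)$. Metric regularity at $(\bar u,\omega)$ gives $\operatorname{dist}(u_k',\Gamma_\omega)\le\kappa\|\omega-\omega_k'\|$ for large $k$. As $\Gamma_\omega=\operatorname{cl}(A_\omega)$, we get $\operatorname{dist}(u_k,A_\omega)\le(1+\kappa)\delta_k$, a contradiction. ☐

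Our standing assumption is the following.

**(H)** The set $X$ and the maps $F,G_1,\dots,G_q$ are definable, the maps are locally Lipschitz, and $Y(x)$ is uniformly bounded when $x$ ranges over a compact set.

**Definition 2.1.** For $\omega=(e,a,b,c)$ in $\mathcal P=\mathbb R^m\times\mathbb R\times\mathbb R^m\times(0,\infty)$, put

$$F_\omega=F+e,\qquad G_{\omega,j}(x,z)=G_j(x,z)+\pi_\omega(z),\qquad \pi_\omega(z)=a+\langle b,z\rangle+c\|z\|^2 .$$

The objects $\Psi_\omega,Y_\omega,\varphi_\omega,\Omega_\omega,\Theta_\omega$ are formed from these data. Finally, let

$$\Sigma=\{(u,\omega):\omega\in\mathcal P,\ u\in\Theta_\omega\}.$$

The set $\Sigma$ is definable, and $\mathcal P$ contains arbitrarily small perturbations. Moreover,

$$Y_\omega(x)\subset Y(x)\cup\{\pi_\omega<0\},$$

so $Y_\omega(x)$ is locally bounded in $(x,\omega)\in\mathbb R^n\times\mathcal P$.

## 3. BACKWARD ERROR ESTIMATES

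This section does not use definability, and it applies to every $\omega\in\mathcal P$.

**Notation 3.1.** Fix $\omega\in\mathcal P$ and a compact set $K\subset\mathbb R^{n+m}$.

- $K_X=\{(x,y)\in K:x\in X\}$.
- The value $r=3$ is always called *admissible*. The value $r=2$ is admissible if $\Psi$ is $C^4$ on a neighborhood of $K$.
- $B\subset\mathbb R^m$ is a closed ball that contains $y+\mathbb B$ and $Y_{\omega'}(x)$ whenever $(x,y)\in K$ and the last three components of $\omega'$ are close to those of $\omega$.
- $L$ is a Lipschitz constant of $\Psi_\omega(x,\cdot)$ and $F(x,\cdot)$ on $B$, common to all these $x$.
- $H(y,w)=\{z\in B:\langle w,z-y\rangle\le0\}$ for $w\ne0$.
- $\delta(u)=\operatorname{dist}((u,\omega),\Sigma)$ is the *backward error* of $u$.

Constants denoted by $C$ depend only on the data, $\omega$ and $K$.

Replacing $e$ by $-F(u)$ and $a$ by $a-\Psi_\omega(u)_+$ makes any $u\in K_X$ feasible. Hence

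$$\delta(u)\le\|F_\omega(u)\|+\Psi_\omega(u)_+ . \tag{3.1}$$

In particular, $\delta$ is bounded on $K_X$.

The first lemma converts the gap into a lower bound on the constraint function. It needs only Lipschitz continuity, which is why no constraint qualification appears later.

**Lemma 3.1.** *Let $u\in K$ and $w=F_\omega(u)\ne0$. Then $\Psi_\omega(x,z)\ge-L\,\varphi_\omega(u)_+/\|w\|$ for all $z\in H(y,w)$.*

*Proof.* Let $z\in H(y,w)$ with $\Psi_\omega(x,z)<0$, and let $v=w/\|w\|$. Since $Y_\omega(x)$ is bounded, there is a smallest $t>0$ with $\Psi_\omega(x,z-tv)=0$. Both $z$ and $z-tv$ lie in $Y_\omega(x)\subset B$. Thus $-\Psi_\omega(x,z)\le Lt$, while $\varphi_\omega(u)\ge\langle w,y-z+tv\rangle\ge t\|w\|$. ☐

The next lemma is an elementary one-dimensional form of the argument in [12].

**Lemma 3.2.** *Let $\psi:[-t_0,t_0]\to[0,\infty)$ be $C^4$, with $|\psi^{(j)}|\le M$ for $0\le j\le4$. There is $C_0$, depending only on $t_0$ and $M$, such that*

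$$|\psi'(0)|\le C_0\sqrt{\psi(0)},\qquad \psi(t)\ge\psi(0)+\psi'(0)t-C_0\sqrt{\psi(0)}\,t^2\quad(|t|\le t_0).$$

*Proof.* Let $T$ be the cubic Taylor polynomial of $\psi$ at $0$, and put $\varepsilon=\psi(0)$. Choose $A=A(t_0,M)>0$ such that $|\psi-T|\le A^2t^4$ for $|t|\le t_0$ and $|T|\le A^2t^4$ for $|t|\ge t_0$. The quartic $T+A^2t^4$ is nonnegative on $\mathbb R$, so it is a sum of two squares:

$$T(t)+A^2t^4=\|q_0+q_1t+q_2t^2\|^2,\qquad q_i\in\mathbb R^2 .$$

Comparing coefficients gives $\|q_0\|=\sqrt\varepsilon$, $\|q_2\|=A$, $\psi'(0)=2\langle q_0,q_1\rangle$ and $\|q_1\|^2\le M+2A\sqrt M$. The first assertion follows.

For the second, put $E(t)=\psi(t)-\psi(0)-\psi'(0)t$. Since $\psi\ge T-A^2t^4$,

$$E(t)\ge-2A\sqrt\varepsilon\,t^2+\big(\|q_1t+q_2t^2\|^2-2A^2t^4\big).$$

The bracket is nonnegative if $\|q_1\|\ge3A|t|$, and it is at least $-2A^2\sqrt\varepsilon\,t^2$ if $t^2\le\sqrt\varepsilon$. In the remaining case, $\|q_1\|<3A|t|$ and $t^2>\sqrt\varepsilon$. Then $\psi\ge0$ yields

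$$E(t)\ge-\varepsilon-6A\sqrt\varepsilon\,t^2\ge-(1+6A)\sqrt\varepsilon\,t^2 .$$

This proves the lemma. ☐

**Lemma 3.3.** *Let $r$ be admissible. Suppose that $u\in K_X$, $w\ne0$ and $\eta>0$ satisfy*

$$\Psi_\omega(u)\le\eta,\qquad \Psi_\omega(x,z)\ge-\eta\quad\text{for all }z\in H(y,w).$$

*Then $\delta(u)\le\|w-F_\omega(u)\|+C\eta^{1/r}$.*

*Proof.* As $\delta$ is bounded on $K_X$, we may assume that $\eta$ is below any fixed positive constant, and in particular that $\eta\le1$. Write $\Psi(z)$ for $\Psi_\omega(x,z)$, and put $H=H(y,w)$ and $v=w/\|w\|$.

We construct $y'\in H$ and $\Delta(z)=\alpha+\langle\beta,z\rangle+\gamma\|z\|^2$ such that

$$(\Psi+\Delta)(y')=0,\qquad \Psi+\Delta>0\ \text{ on }H\setminus\{y'\},\qquad \|y'-y\|+\|(\alpha,\beta,\gamma)\|\le C\eta^{1/r}. \tag{3.2}$$

**Step 1: the case $r=3$.** Let $\lambda=\eta^{1/3}$. Let $y'$ minimize $\Psi(z)+\lambda\|z-y\|^2$ over the compact set $H$, with minimum value $\nu$. Since $y\in H$, we have $|\nu|\le\eta$ and $\lambda\|y'-y\|^2\le2\eta$. Hence $\|y'-y\|\le\sqrt2\,\eta^{1/3}$, and (3.2) holds with

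$$\Delta(z)=\lambda\|z-y\|^2+\lambda\|z-y'\|^2-\nu .$$

**Step 2: the case $r=2$.** Choose $t_0\in(0,1]$ such that the closed $t_0$-neighborhood of $K$ lies in the region where the constraint function is $C^4$. For $d\perp v$ and $s\ge0$ with $\|d\|^2+s=1$, consider the parabola

$$z(t)=y+td-t^2sv,\qquad |t|\le t_0 .$$

It satisfies $\|z(t)-y\|\le|t|$ and lies in $H$. Therefore $\psi(t)=\Psi(z(t))+\eta$ satisfies Lemma 3.2 with a uniform $M$, and $\psi(0)\le2\eta$. Let $\xi$ be the projection of $\nabla\Psi(y)$ onto $v^\perp$. Then $\psi'(0)=\langle\xi,d\rangle$, and taking $s=0$ shows that $\|\xi\|\le C\sqrt\eta$.

Let $z\in H\setminus\{y\}$. Write $z-y=z_\perp-\sigma v$ with $z_\perp\perp v$ and $\sigma\ge0$, and put $N(z)=\|z_\perp\|^2+\sigma>0$. If $N(z)\le t_0^2$, then $z$ lies on one of the parabolas, at $t=\sqrt{N(z)}$. Lemma 3.2 then gives

$$\Psi(z)-\Psi(y)-\langle\xi,z-y\rangle\ge-C_1\sqrt\eta\,N(z). \tag{3.3}$$

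If $N(z)>t_0^2$, the left side of (3.3) is at least $-2\eta-\|\xi\|\operatorname{diam}B$. So (3.3) holds on all of $H$ after increasing $C_1$. Now $N(z)\le\|z-y\|^2+\langle v,y-z\rangle$ and $|\Psi(y)|\le\eta$. Hence (3.2) holds with $y'=y$ and

$$\Delta(z)=-\Psi(y)-\langle\xi,z-y\rangle+(C_1+1)\sqrt\eta\,\big(\|z-y\|^2+\langle v,y-z\rangle\big).$$

**Step 3: the perturbed problem.** Put $\omega'=(w-F(x,y'),\,a+\alpha,\,b+\beta,\,c+\gamma)$. For small $\eta$ we have $\omega'\in\mathcal P$ and $Y_{\omega'}(x)\subset B$. By (3.2), $y'$ is the only point of $Y_{\omega'}(x)$ in $H$. Every other $z\in Y_{\omega'}(x)$ therefore satisfies $\langle w,z\rangle>\langle w,y\rangle\ge\langle w,y'\rangle$.

Since $F_{\omega'}(x,y')=w$, it follows that $(x,y')\in\Theta_{\omega'}$. The first component of $\omega'$ differs from $e$ by at most $\|w-F_\omega(u)\|+L\|y'-y\|$. Together with (3.2), this gives the estimate. ☐

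Define the residual

$$R_r(u)=\Psi_\omega(u)_+^{1/r}+\min\left\{\|F_\omega(u)\|,\ \left(\frac{\varphi_\omega(u)_+}{\|F_\omega(u)\|}\right)^{1/r}\right\}, \tag{3.4}$$

where the minimum is $0$ if $F_\omega(u)=0$.

**Proposition 3.1.** *If $r$ is admissible, then $\delta(u)\le CR_r(u)$ for all $u\in K_X$.*

*Proof.* We may assume that $R_r(u)\le1$. If the minimum in (3.4) equals $\|F_\omega(u)\|$, use (3.1). Otherwise $w=F_\omega(u)\neq0$. By Lemma 3.1, we can apply Lemma 3.3 with any

$$\eta>\Psi_\omega(u)_++L\varphi_\omega(u)_+/\|w\|.$$

The right side is at most $(1+L)R_r(u)^r$. Let $\eta$ decrease to it. ☐

## 4. GENERIC ERROR BOUNDS

Let $\mathcal E$ be the set that Lemma 2.1 associates with $A=\Sigma$. We call $\omega\in\mathcal P\setminus\mathcal E$ *regular*. The regular parameters contain an open dense subset of $\mathcal P$ of full measure. They do not depend on the objective $f$.

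**Theorem 4.1.** *Assume (H), and let $\omega$ be regular with $\Theta_\omega\ne\emptyset$. For every compact $K$ and every admissible $r$, there is $C>0$ such that*

$$\operatorname{dist}(u,\Theta_\omega)\le C\,R_r(u)\qquad\text{for all }u\in K_X. \tag{4.1}$$

*In particular,*

$$\operatorname{dist}(u,\Theta_\omega)\le C\,\varphi_\omega(u)^{1/4}\qquad\text{for all }u\in K\cap\Omega_\omega. \tag{4.2}$$

*Proof.* Lemma 2.1 and Proposition 3.1 give (4.1). For $\rho>0$ and $\varepsilon\ge0$,

$$\min\{\rho,(\varepsilon/\rho)^{1/r}\}^{\,r+1}\le\rho\cdot(\varepsilon/\rho)=\varepsilon. \tag{4.3}$$

Since $\Psi_\omega\le0$ on $\Omega_\omega$, the choice $r=3$ gives (4.2). ☐

For $\bar u\in\Theta_\omega$, let $r(\bar u)=2$ if $\Psi$ is $C^4$ near $\bar u$, and $r(\bar u)=3$ otherwise. The first case occurs, for example, when the $G_j$ are $C^4$ and exactly one constraint is active. The exponents of the table in Section 1 are

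$$\theta(\bar u)=\begin{cases}1/r(\bar u)&\text{if }F_\omega(\bar u)\ne0,\\ 1/(r(\bar u)+1)&\text{if }F_\omega(\bar u)=0.\end{cases}$$

**Corollary 4.1.** *Assume (H), let $\omega$ be regular, and let $\bar u\in\Theta_\omega$. There is $C>0$ such that, for all $u=(x,y)$ near $\bar u$ with $x\in X$,*

$$\operatorname{dist}(u,\Theta_\omega)\le C\big(\varphi_\omega(u)_++\Psi_\omega(u)_+\big)^{\theta(\bar u)} .$$

*Proof.* We may assume that the bracket is at most $1$. Apply (4.1) on a small ball around $\bar u$. If $F_\omega(\bar u)=0$, use (4.3). Otherwise $\|F_\omega\|$ is bounded away from zero on the ball. ☐

The same lemmas control errors in the data, with no loss at zeros of the operator.

**Corollary 4.2.** *In the setting of Theorem 4.1, there is $C>0$ with the following property. Let $\eta\in(0,1]$, and let $\tilde F,\tilde G_j$ be arbitrary functions with $\|\tilde F-F_\omega\|\le\eta$ and $|\tilde G_j-G_{\omega,j}|\le\eta$ everywhere. Then every $u\in K$ that is feasible for (1.1) with the data $(\tilde F,\tilde G)$ satisfies $\operatorname{dist}(u,\Theta_\omega)\le C\eta^{1/r}$.*

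*Proof.* We have $\Psi_\omega(u)\le\eta$. Put $w=\tilde F(u)$. If $w=0$, then (3.1) gives $\delta(u)\le2\eta$. If $w\ne0$, each $z$ with $\langle w,z-y\rangle<0$ violates one of the constraints $\tilde G_j\le0$, so $\Psi_\omega(x,z)>-\eta$. By continuity, $\Psi_\omega(x,\cdot)\ge-\eta$ on $H(y,w)$, and Lemma 3.3 applies. Conclude with Lemma 2.1. ☐

**Remark 4.1.** Exponents below $1/2$ require nonconvexity. Suppose that the sets $Y_\omega(x)$ are convex. For $u\in K\cap\Omega_\omega$, let $w=F_\omega(u)$ and let $y'$ be the projection of $y-w$ onto $Y_\omega(x)$. The classical projection inequality shows that $y'$ minimizes $\langle w+y'-y,\cdot\rangle$ over $Y_\omega(x)$. It also gives

$$\|y'-y\|^2\le\langle w,y-y'\rangle\le\varphi_\omega(u).$$

Adjusting $e$ yields $\delta(u)\le C\varphi_\omega(u)^{1/2}$. So (4.2) holds with exponent $1/2$ in this case.

The next example shows that the quadratic term in Definition 2.1 cannot be omitted. It also shows that no positive exponent is valid for all problems, even for $n=1$ and $m=2$.

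**Example 4.1.** Let $N\ge1$ be an integer, $X=\mathbb R$, $y=(t,s)$, $F=(x,1)$ and

$$G_1=h(t)-s,\qquad G_2=t^2+s^2-4,\qquad h(t)=t^{2N}(1-t)^2 .$$

Take $c=0$ and any small $(e,a,b)$. In the affine coordinates $(t,\tilde s)$, where $\tilde s=(1-b_2)s-b_1t-a$, the first constraint reads $\tilde s\ge h(t)$. For a suitable $\bar x$, the function $\langle F+e,\cdot\rangle$ is a positive multiple of $\tilde s$ plus a constant. The point $(\bar x,0,0)$ is then feasible, and the gap at $(\bar x,t,h(t))$ is $O(t^{2N})$.

For small $t>0$, the point $(t,h(t))$ is interior to the triangle with vertices $(0,0)$, $(1,0)$ and $(1/2,1)$. These vertices belong to the lower-level set. So every feasible point near $(\bar x,0,0)$ has $t\le0$. Thus (1.2) forces $\theta\le1/(2N)$ for all these perturbations.

## 5. SHARPNESS OF THE EXPONENTS

Let $X=\mathbb R^3$, $y=(t,s)$ and $F(x,y)=(x_2,x_3)$. We use two polynomial systems:

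$$(\mathscr S_2)\qquad G_1=t^4+x_1t^2-s,\quad G_2=t^2+s^2-1;$$

$$(\mathscr S_3)\qquad G_1=t^3+x_1t^2-s,\quad G_2=t^2+s^2-1,\quad G_3=-t .$$

In $(\mathscr S_2)$, the lower boundary loses convexity at $x_1=0$. In $(\mathscr S_3)$, an inflection point passes through a corner. Put $Q=\{(x,t,s):\|x\|\le2,\ |t|\le2,\ |s|\le30\}$.

**Theorem 5.1.** *Let $r\in\{2,3\}$. Consider any data $(F,G)$ that are sufficiently close in $C^4(Q)$ to those of $(\mathscr S_r)$ and satisfy $Y(x)\subset2\mathbb B$ for $\|x\|\le2$. There are $C^1$ curves $u_0(d),u_1(d)\in\Omega$, defined for small $d\ge0$, and a constant $c_0>0$ with the following properties.*

1. *The points $\bar u_i=u_i(0)$ lie in $\Theta$, with $F(\bar u_0)=0$ and $F(\bar u_1)\ne0$. At each of them exactly $r-1$ constraints are active, and their $y$-gradients are linearly independent.*
2. *For $i=0,1$, we have $\operatorname{dist}(u_i(d),\Theta)\ge c_0d$.*
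3. *We have $\varphi(u_0(d))\le2d^{\,r+1}$ and $\varphi(u_1(d))\le2d^{\,r}$.*

*Consequently, (1.2) fails at $\bar u_0$ for $\theta>1/(r+1)$ and at $\bar u_1$ for $\theta>1/r$.*

All small $\omega\in\mathcal P$ are among the perturbations covered by this theorem.

*Proof.* By the implicit function theorem, on $Q$ the inequality $G_1\le0$ is equivalent to $s\ge h(x,t)$. Here $h$ is $C^4$-close to $t^4+x_1t^2$ if $r=2$, and to $t^3+x_1t^2$ if $r=3$. For $r=3$, the inequality $G_3\le0$ is equivalent to $t\ge k(x,s)$, with $k$ close to $0$ in $C^4$. Primes denote derivatives in $t$, and we often omit the argument $x$.

**Step 1: the test points.** If $r=2$, then $h''''\in[23,25]$. Let $\tau(x)$ be the unique zero of $h'''$, and put $D(x)=-h''(\tau(x))$.

If $r=3$, then $h'''\in[5,7]$. Let $\tau(x)$ be the unique zero of $h''$. Let $\Lambda$ bound $|h'|$; we may assume that $|\partial_sk|\le1/(2\Lambda)$. The function $t\mapsto t-k(h(t))$ then has derivative at least $1/2$ and a unique zero $t_*(x)$, which is close to $0$. Put $D(x)=\tau(x)-t_*(x)$.

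In both cases, set $y(x)=(\tau,h(\tau))$ and

$$\Phi(x)=\big(D(x),\ F_1+h'(\tau)F_2,\ F_2\big),$$

with $F$ evaluated at $(x,y(x))$. For the unperturbed systems, $\Phi(x)$ equals

$$(-2x_1,\,x_2,\,x_3)\quad\text{and}\quad(-x_1/3,\ x_2-x_1^2x_3/3,\ x_3),$$

respectively. These maps fix $(0,0,0)$ and $(0,0,1)$ and have invertible derivatives there. The perturbed map is $C^1$-close to the unperturbed one, so it has $C^1$ local inverses defined near both points.

Let $u(d,\rho)=(x,y(x))$, where $x=\Phi^{-1}(d,0,\rho)$. At this point,

$$D=d,\qquad F=\rho\,(-h'(\tau),1).$$

Since $y(x)$ is near the origin, $G_2<0$ there. For $r=3$ and $d\ge0$, we also have $\tau-k(h(\tau))\ge d/2$. Thus $u(d,\rho)\in\Omega$ for $d\ge0$. Define $u_0(d)=u(d,d)$ and $u_1(d)=u(d,1)$.

**Step 2: the gap.** Let $d,\rho\ge0$, and let $\ell(t)=h(\tau)+h'(\tau)(t-\tau)$ be the tangent line at $\tau$. Then

$$\varphi(u(d,\rho))=\rho\sup\{\ell(t)-s:(t,s)\in Y(x)\}.$$

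For $r=2$, Taylor's formula gives

$$\ell(t)-s\le\ell(t)-h(t)\le\tfrac d2(t-\tau)^2-\tfrac{23}{24}(t-\tau)^4\le d^2 .$$

For $r=3$ and $t\ge t_*$, it gives $\ell(t)-s\le\ell(t)-h(t)\le\frac76d^3$.

It remains to consider $r=3$ and $(t,s)\in Y(x)$ with $t<t_*$. Put $s_*=h(t_*)$. From $t\ge k(s)$ and $t_*=k(s_*)$, we obtain $\Lambda(t_*-t)\le|s-s_*|/2$. Hence $s\ge h(t)\ge s_*-|s-s_*|/2$, which implies $s\ge s_*$. Therefore

$$\ell(t)-s\le\ell(t_*)+\Lambda(t_*-t)-s\le\ell(t_*)-s_*\le\tfrac76d^3 .$$

In all cases, $\varphi(u(d,\rho))\le2\rho d^{\,r}$. This proves assertion 3 and shows that $\bar u_i\in\Theta$. The rest of assertion 1 follows from the construction: the active gradients are close to $(0,-1)$ and, for $r=3$, to $(-1,0)$.

**Step 3: the distance.** Near $\bar u_i$, define the Lipschitz function

$$\chi(x,t,s)=\begin{cases}\min\{\|F\|,\ -h''(x,t)\},&r=2,\\ \min\{\|F\|,\ t-k(x,s),\ D(x)/3-(t-\tau(x))\},&r=3.\end{cases}$$

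We claim that $\chi\le0$ on $\Theta$ near $\bar u_i$. Take such a feasible point with $F\ne0$ and, if $r=3$, with $t>k(x,s)$. Near $(t,s)$, the set $Y(x)$ coincides with the epigraph of $h$. Since $(t,s)$ minimizes a nonzero linear function over $Y(x)$, we have $s=h(t)$, the vector $F$ is a positive multiple of $(-h'(t),1)$, and $h''(t)\ge0$. This proves the claim for $r=2$.

For $r=3$, it follows that $t\ge\tau$, so the claim holds if $D\le0$. Suppose that $D>0$ and $t-\tau<D/3$. The corner $(t_*,h(t_*))$ belongs to $Y(x)$ and hence lies on or above the tangent at $t$. Splitting the integral below at $\tau$ and using $5\le h'''\le7$, we obtain

$$0\le h(t_*)-h(t)-h'(t)(t_*-t)=\int_{t_*}^{t}(\sigma-t_*)h''(\sigma)\,d\sigma\le-\tfrac56D^3+\tfrac{14}{27}D^3<0 .$$

This contradiction proves the claim.

On the other hand, $\chi(u(d,\rho))\ge\min\{\rho,d/3\}$. Since $\chi$ is Lipschitz, assertion 2 follows for small $d$. ☐

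## 6. EXACT PENALTIES AND AKKT SEQUENCES

We first obtain a form of partial calmness that holds generically. The proof is the usual passage from an error bound to an exact penalty, as in [3, 5].

**Theorem 6.1.** *Assume (H), and let $\omega$ be regular. Let $f$ be any locally Lipschitz function, let $\bar u$ be a local minimizer of $f$ on $\Theta_\omega$, and put $\theta=\theta(\bar u)$. There is $\mu>0$ such that*

$$f(\bar u)\le f(u)+\mu\big(\varphi_\omega(u)_++\Psi_\omega(u)_+\big)^\theta \tag{6.1}$$

*for all $u$ near $\bar u$ with $x\in X$. In particular, $\bar u$ is a local minimizer of $f+\mu\varphi_\omega^{1/4}$ on $\Omega_\omega$ for large $\mu$.*

*Proof.* Let $L_f$ be a Lipschitz constant of $f$ near $\bar u$. For $u$ near $\bar u$, the almost nearest points of $\Theta_\omega$ are also near $\bar u$. Hence $f(u)\ge f(\bar u)-L_f\operatorname{dist}(u,\Theta_\omega)$, and Corollary 4.1 gives (6.1). The last assertion follows from the same inequality and (4.2). ☐

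The exponents remain sharp when the objective is convex and the minimizer is strict.

**Proposition 6.1.** *In Theorem 5.1, let $(\bar u,\theta)$ be $(\bar u_0,1/(r+1))$ or $(\bar u_1,1/r)$. There is a convex Lipschitz function $f$ with a strict local minimum on $\Theta$ at $\bar u$ such that, for every $\theta'>\theta$ and $\mu>0$, the point $\bar u$ is not a local minimizer of $f+\mu\varphi^{\theta'}$ on $\Omega$.*

*Proof.* Let $u(d)$ be the corresponding curve. By assertion 2 of Theorem 5.1, $u'(0)\ne0$. Put $v=u'(0)/\|u'(0)\|$.

There is $\gamma\in(0,1)$ such that $\langle v,u-\bar u\rangle\le\gamma\|u-\bar u\|$ for all $u\in\Theta$ near $\bar u$. Otherwise, a sequence in $\Theta$ would approach $\bar u$ in the direction $v$. It would come within $o(d_k)$ of $u(d_k)$ for some $d_k\downarrow0$, contradicting assertion 2.

Choose $\gamma'\in(\gamma,1)$ and put

$$f(u)=\gamma'\|u-\bar u\|-\langle v,u-\bar u\rangle .$$

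Then $f(u)\ge(\gamma'-\gamma)\|u-\bar u\|$ on $\Theta$ near $\bar u$. For some $c_1>0$ and all small $d>0$, we have $f(u(d))\le-c_1d$, while $\varphi(u(d))\le2d^{1/\theta}$. The assertion follows. ☐

This objective depends on the perturbed data. Thus the proposition concerns exponents valid for all objectives at once, and a particular objective may allow a larger exponent.

We now turn to the sequences in the proof of [1, Theorem 5.1]. For $x\in X$, the penalty function used there is

$$J_k(u)=f(u)-f(\bar u)+\tfrac12\|u-\bar u\|^2+k\sum_{j=1}^qG_{\omega,j}(u)_+^2+k\,\varphi_\omega(u)_+^2 .$$

Its minimizers $u^k$ satisfy $J_k(u^k)\le0$ and define the multipliers

$$\mu^k=2k\,\varphi_\omega(u^k)_+,\qquad \beta_j^k=2k\,G_{\omega,j}(u^k)_+ .$$

Limits of approximate KKT sequences with unbounded multipliers were recently studied, for a regularized gap function, in [14]. The next result concerns the rate at which the multipliers grow.

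**Corollary 6.1.** *In the setting of Theorem 6.1, let $u^k\to\bar u$ satisfy $x^k\in X$ and $J_k(u^k)\le0$. Then*

$$\mu^k+\|\beta^k\|=O\big(k^{(1-\theta)/(2-\theta)}\big).$$

*The exponent of $k$ is $1/3$, $2/5$ or $3/7$ for $\theta=1/2$, $1/3$ or $1/4$, respectively. This order is attained for the systems $(\mathscr S_r)$ with small regular $\omega$ and the objectives of Proposition 6.1, whenever $u^k$ minimizes $J_k$ over a fixed small ball around $\bar u$.*

*Proof.* Put $\varepsilon_k=\varphi_\omega(u^k)_++\Psi_\omega(u^k)_+$. Then

$$2k\varepsilon_k\le\mu^k+\|\beta^k\|\le2\sqrt q\,k\varepsilon_k .$$

From $J_k(u^k)\le0$ and (6.1), we get $k\varepsilon_k^2/2\le f(\bar u)-f(u^k)\le\mu\varepsilon_k^\theta$. Hence $\varepsilon_k=O(k^{-1/(2-\theta)})$, which gives the upper bound.

In the examples, $J_k(u(d))\le-c_1d+Cd^2+4kd^{2/\theta}$. Take $d$ to be a small fixed multiple of $k^{-\theta/(2-\theta)}$. This gives $J_k(u^k)\le-c_2k^{-\theta/(2-\theta)}$ for some $c_2>0$ and all large $k$. By (6.1), $J_k(u^k)\ge-\mu\varepsilon_k^\theta$. So $\varepsilon_k$ is bounded below by a positive multiple of $k^{-1/(2-\theta)}$. ☐

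## 7. CONCLUSION

Under (H), and for almost every perturbation in Definition 2.1, the fourth root of the gap controls the distance to the feasible set near each of its points. The exponent $1/4$ is needed when an inflection point of the lower-level boundary meets a corner at a zero of the operator. With three upper-level variables, this configuration survives every small $C^4$ perturbation. Larger dimensions and degrees produce no worse generic exponent.

Three questions remain open. We do not know whether the same exponents hold for generic $C^\infty$ data that are not definable. We have not determined the best generic exponent when $n\le2$. Finally, our proof gives no estimate of how the constant in (4.2) grows as $\omega$ approaches the exceptional set.
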